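# Weighted fictitious play in irreducible stochastic games: polynomially many best replies suffice

Claude

*Autonomous unpublished manuscript*

**Abstract** We study fictitious play in finite irreducible stochastic games with limiting average rewards and any number of players. We construct a history-dependent rule for weighting past best replies, state by state, under which the beliefs approach the set of stationary equilibria in every such game. The rule sees only the best replies, and knows neither payoffs nor transitions. For payoffs in $[0,1]$, all but $O(md\log(2H/\varepsilon))$ of the beliefs are $\varepsilon$-equilibria. Here $m$ is the largest number of actions of a player in a state, $d$ is the number of payoffs and transition probabilities, and $H$ is the largest expected hitting time of a state. The same rule works in every discounted game. An example shows that no rule which sees only best replies can improve on the order $\log(H/\varepsilon)$, even for a fixed small $\varepsilon$. Our bounds count best replies, not computation time.

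**Keywords** Stochastic games · Fictitious play · Stationary equilibria · Best reply queries

## 1 Introduction

A stochastic game (Shapley 1953) has players $1,\dots,k$, a finite set $S$ of states, and a finite action set $A^i_s$ for each player $i$ and state $s$. We call this the *format* of the game, and we write $A_s=\times_i A^i_s$. When $a\in A_s$ is chosen in state $s$, player $i$ gets the payoff $r^i_s(a)$, and the next period is spent in state $t$ with probability $p_s(t|a)$. We take payoffs in $[0,1]$, which can be arranged without changing best replies. Each player maximizes her limiting average reward, the lower limit of her expected average payoffs.

A stationary strategy prescribes one mixed action for each state. Let $Z$ be the set of profiles $z=(z^i_s)$ of stationary strategies. The game is *irreducible* if every $z\in Z$ induces an irreducible Markov chain on $S$. The reward $\gamma^i(z)$ is then the same for all initial states. Against $z^{-i}$, player $i$ has a pure stationary best reply (Hordijk et al. 1983). The profile $z$ is an *$\varepsilon$-equilibrium* if no player can gain more than $\varepsilon$ by deviating, and an *equilibrium* if this holds for $\varepsilon=0$.

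Fictitious play goes back to Brown (1951). It solves zero-sum matrix games (Robinson 1951), but it can cycle in bimatrix games (Shapley 1964). Schoenmakers et al. (2007) extended it to stochastic games as follows. After $n$ stages, pure stationary profiles $a(1),\dots,a(n)$ have been chosen. The belief $z(n)$ is their average, and $a(n+1)$ consists of best replies to $z(n)$. They found an irreducible game with two players, two states, two actions and a unique stationary equilibrium in which these beliefs cycle, and they asked what structure restores convergence.

Convergence has been proved for related processes in discounted games. These processes also keep estimates of continuation payoffs, and the results concern special classes, mainly zero-sum and identical-interest games. See Vrieze and Tijs (1982), Leslie et al. (2020), Sayin et al. (2022a,b) and Baudin and Laraki (2022).

For games with one state, more is known once plain averaging is given up. Jordan (1991) showed that Bayesian beliefs approach equilibrium for almost every game. Kakade and Foster (2008) and Foster and Hart (2021) obtained approximate equilibria at most stages from approximate best replies to a common calibrated forecast. Goldberg and Marmolejo-Cossío (2021) counted the best replies needed to find an $\varepsilon$-equilibrium. Their bound is polynomial for bimatrix games in which one player has a bounded number of actions, and it is $O(k(km/\varepsilon)^{km})$ for $k$ players with $m$ actions each.

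Closest to our work is that of Bei et al. (2013). They find an equilibrium of an unknown bimatrix game in polynomially many trials, each answered by a profitable deviation or by the message that there is none. A deviation gives a linear inequality for the unknown payoffs, so the ellipsoid method applies. In a stochastic game with unknown transitions this linearity is lost. Passing to the pure stationary strategies does not restore a polynomial bound, since there are exponentially many of them.

We keep the best replies of Schoenmakers et al. and change the averaging. A *rule* for a given format assigns a belief $z(n)\in Z$ to each finite sequence $a(1),\dots,a(n)$ of pure stationary profiles. It is a *weighting rule* if
$$z^i_s(n)=\sum_{l=1}^n\omega^i_s(l,n)\,a^i_s(l)$$
for nonnegative weights $\omega^i_s(l,n)$ that sum to 1 over $l$ and may depend on $a(1),\dots,a(n)$. A *process* of the rule in a game is a sequence in which $a(1)$ is arbitrary and each $a^i(n+1)$ is a pure stationary best reply to $z^{-i}(n)$. Ties may be broken in any way.

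The weights are very flexible, and the essential restriction lies in what the rule can see. Like ordinary fictitious play, it has no access to payoffs, transition probabilities or continuation values. Nor is it told whether its belief is close to an equilibrium.

We show that this information is enough. A single weighting rule leads to the set of stationary equilibria in all irreducible games of the format. For rational data, the number of beliefs that are not $\varepsilon$-equilibria is polynomial in the length of the description of the game and in $\log(1/\varepsilon)$. We also show that the dependence of our bound on accuracy and hitting times is of the best possible order.

## 2 The results

Let $m=\max_{i,s}|A^i_s|$, and let
$$d=(k+|S|)\sum_{s\in S}|A_s|$$
be the number of payoffs and transition probabilities. A game of the given format is thus a point of $[0,1]^d$.

The *hitting time* $H$ of an irreducible game is the maximum, over $z\in Z$ and $s,t\in S$, of the expected number of transitions needed to get from $s$ to $t$ under $z$. For $s=t$ we take the return time. Every invariant distribution $\mu$ therefore satisfies $\mu(s)\ge 1/H$, and in particular $|S|\le H$.

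**Theorem 1** *For every format there is a weighting rule with the following property. In every irreducible game of that format, for every process and every $\varepsilon\in(0,1]$, the number of stages $n$ at which $z(n)$ is not an $\varepsilon$-equilibrium is at most*
$$24\,d\,\min\Big\{m,\frac{4H}{\varepsilon}\Big\}\,\log_2\frac{16H}{\varepsilon}.$$
*In particular, the distance from $z(n)$ to the set of stationary equilibria tends to 0.*

The rule does not depend on $H$ or $\varepsilon$, and the count is over the whole infinite process. The theorem does not say when the exceptional stages occur. However, if $K$ denotes the bound, then a belief drawn uniformly from the first $\lceil K/\delta\rceil$ stages is an $\varepsilon$-equilibrium with probability at least $1-\delta$. With two players and two actions per state, $K=O(|S|^2\log(2H/\varepsilon))$.

The hitting time can be exponentially large, so it matters that the bound with the factor $m$ contains only its logarithm. Let $p_{\min}$ be the smallest positive transition probability. Every $z$ gives probability at least $m^{-k}$ to some action profile in each state, and these action profiles induce an irreducible chain. Hence $H\le |S|(m^k/p_{\min})^{|S|}$. For rational data, $K$ is therefore bounded by a polynomial in the bit length of the game and $\log(1/\varepsilon)$.

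Discounted games need no irreducibility. For $\beta\in[0,1)$, the $\beta$-discounted reward gives weight $(1-\beta)\beta^{l-1}$ to period $l$. Discounted best replies and $\varepsilon$-equilibria are required to be such for all initial states.

**Corollary** *Use the rule of Theorem 1 in an arbitrary stochastic game, with pure stationary $\beta$-discounted best replies. For every $\varepsilon\in(0,1]$, at most*
$$24\,md\,\log_2\frac{16|S|^2}{(1-\beta)\varepsilon}$$
*of the beliefs fail to be $\beta$-discounted $\varepsilon$-equilibria.*

A variant of the rule also controls the ordinary action frequencies. We do not claim the bound of Theorem 1 for this variant.

**Theorem 2** *For every format there is a weighting rule such that, in every process in every irreducible game, $z(n)$ approaches the set of stationary equilibria and $\frac1n\sum_{l=1}^n a(l)$ approaches its convex hull.*

If the stationary equilibrium is unique, as in the example of Schoenmakers et al., then both the beliefs and the ordinary frequencies converge to it.

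Our last result applies to all rules, whether or not they are weighting rules.

**Theorem 3** *Take any rule for the format with two players, seven states and two actions per player in each state. For all $H\ge7$ and $0<\varepsilon\le 1/1400$, there are an irreducible game with hitting time at most $H$ and a process in which at least*
$$\frac16\log_2\frac H\varepsilon-5$$
*beliefs are not $\varepsilon$-equilibria.*

So for this format the best possible bound is of order $\log(H/\varepsilon)$.

To prove Theorem 1, we let candidate games bet against the actions that they regard as clearly suboptimal. The belief is chosen so that the total capital of the candidates cannot grow. A candidate close to the true game never loses, and it gains a fixed factor whenever it bets against a belief that is not an $\varepsilon$-equilibrium.

Choosing a forecast as a fixed point against continuous bets is an idea of Levin (1976). It is known as defensive forecasting (Vovk et al. 2005), and it also underlies the calibration results cited above. Bounding mistakes by the logarithm of the number of candidates is familiar from Littlestone and Warmuth (1994). What we add are bets that are safe under any tie-breaking, and a threshold that makes even a tiny probability on a bad action profitable.

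## 3 The proof

We call a pair $\nu=(i,s)$ an *agent*, and we write $A_\nu=A^i_s$ and $z_\nu=z^i_s$. Functions of an action are extended linearly to mixed actions.

We first describe the best reply structure of an irreducible game. Fix a player $i$ and a profile $z$. Let $r(s,c)$ and $P(t|s,c)$ be her expected payoff and the transition probabilities when she plays $c$ in state $s$ and the others follow $z$. This Markov decision problem is irreducible. Hence there are $\rho\in\mathbb R$ and $h\in\mathbb R^S$ with
$$\rho+h(s)=\max_c Q(s,c),\qquad Q(s,c)=r(s,c)+\sum_tP(t|s,c)h(t),$$
and $\rho$ is the best reply reward (Puterman 1994, Sect. 8.4).

For $\nu=(i,s)$, define the *loss* of action $c$ by
$$\ell_\nu(c,z)=\rho+h(s)-Q(s,c)\ge0 .$$
Let $x$ be a stationary strategy of player $i$, and let $\mu$ be the invariant distribution of $(x,z^{-i})$. The terms in $h$ cancel when we average with respect to $\mu$, so
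$$\rho-\gamma^i(x,z^{-i})=\sum_s\mu(s)\,\ell_{(i,s)}(x_s,z).\tag{1}$$
This has two consequences. A pure stationary best reply has loss 0 in every state. And if $z$ is not an $\varepsilon$-equilibrium, then $\ell_\nu(z_\nu,z)>\varepsilon$ for some agent $\nu$.

**Lemma 1** *The losses do not depend on the choice of $h$, they are continuous in $z$, and they are at most $2H$. If two irreducible games have hitting times at most $L$ and differ by at most $\eta$ in each of their $d$ coordinates, then their losses differ by at most $8L^3\eta$.*

*Proof* Write $\operatorname{sp}\psi=\max\psi-\min\psi$ for $\psi\in\mathbb R^S$. Consider a decision problem as above, with hitting times at most $L$. Suppose that for some stationary strategy $x$ and some $C\ge0$ we have
$$\psi(s)\le C+\sum_tP(t|s,x_s)\psi(t)\quad\text{for all }s.\tag{2}$$
Stopping the chain when it reaches $t$ gives $\psi(s)\le CL+\psi(t)$. Hence $\operatorname{sp}\psi\le CL$.

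If $x$ maximizes $Q$ in every state, then $h$ satisfies (2) with $C=1$. So $\operatorname{sp}h\le L$, and the losses are at most $1+L\le 2L$.

Now take a second such problem, marked by primes. Suppose that $|r-r'|\le\xi$ and $\sum_t|P-P'|\le\xi$ for all $(s,c)$. Put $\psi=h-h'$ and $E=2L\xi$. Since $\operatorname{sp}h'\le L$,
$$\Big|Q(s,c)-Q'(s,c)-\sum_tP(t|s,c)\psi(t)\Big|\le\xi+L\xi\le E.\tag{3}$$
Let $x$ maximize $Q$ and let $x'$ maximize $Q'$ in every state. Then (3) gives
$$-E+\sum_tP(t|s,x'_s)\psi(t)\;\le\;\rho-\rho'+\psi(s)\;\le\;E+\sum_tP(t|s,x_s)\psi(t).$$
At a state where $\psi$ is minimal, the left inequality yields $\rho-\rho'\ge-E$. The right inequality then yields (2) with $C=2E$, so $\operatorname{sp}\psi\le2EL$.

By (3), all the numbers $Q(s,c)-Q'(s,c)$ lie in an interval of length $2E+2EL\le8L^2\xi$. A loss equals $\max_{c'}Q(s,c')-Q(s,c)$, so the losses of the two problems differ by at most $8L^2\xi$.

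Taking $\xi=0$ shows that the losses are well defined. Varying $z$ within one game shows that they are continuous. For two games as in the lemma we may take $\xi=|S|\eta\le L\eta$. □

**Definition 1** A *test* $\varphi$ is a family of continuous functions $\varphi_\nu(c,\cdot):Z\to[0,1]$, one for each agent $\nu$ and action $c\in A_\nu$.

**Lemma 2** *For every $j\ge1$ there is a family $T_j$ of at most $2^{(4j+3)d}$ tests with the following property. For every irreducible game with hitting time at most $2^j$, there is a $\varphi\in T_j$ such that, for all $\nu$, $c$ and $z$,*
$$\varphi_\nu(c,z)=0\ \text{ if }\ \ell_\nu(c,z)\le2^{-j},\qquad \varphi_\nu(c,z)=1\ \text{ if }\ \ell_\nu(c,z)\ge4\cdot2^{-j}.$$

*Proof* Cover $[0,1]^d$ by $2^{(4j+3)d}$ cubes of side $2^{-4j-3}$. From each cube that contains an irreducible game with hitting time at most $2^j$, select one such game. Let $\hat\ell$ denote its losses, and include in $T_j$ the test
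$$\varphi_\nu(c,z)=\min\big\{1,\;(2^j\hat\ell_\nu(c,z)-2)^+\big\}.$$
It is continuous by Lemma 1. By the same lemma, any other such game in the cube satisfies
$$|\ell-\hat\ell|\le8\cdot2^{3j}\cdot2^{-4j-3}=2^{-j}.$$
Both properties follow. □

We now define the rule. It uses finite families $T_1,T_2,\dots$ of tests, regarded as disjoint. Each test has an initial *capital* $w_\varphi(1)>0$, and the total initial capital is at most 1.

It also uses a *threshold* $\tau\in[0,\frac1{2m}]$. Define $\pi:Z\to Z$ by
$$\pi(\zeta)_\nu(c)=\frac{(\zeta_\nu(c)-\tau)^+}{\sum_{c'}(\zeta_\nu(c')-\tau)^+}.$$
The denominator is at least $1-m\tau\ge\frac12$. So $\pi$ is continuous, and for $z=\pi(\zeta)$ we have
$$z_\nu(c)\le2\zeta_\nu(c),\qquad z_\nu(c)>0\ \Longrightarrow\ \zeta_\nu(c)>\tau.\tag{4}$$

Suppose that $a(1),\dots,a(n)$ and the capitals $w_\varphi(n)$ are given. Let $Z(n)$ be the set of profiles in which each agent $\nu$ uses only actions among $a_\nu(1),\dots,a_\nu(n)$. The tests in $T_1,\dots,T_n$ are called *active*. Let $\Sigma(n)$ be the set of families $\sigma$ that give each active test a probability distribution $\sigma_\varphi$ on the agents. Put
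$$F(\zeta,\sigma;z)=\sum_{\varphi\text{ active}}w_\varphi(n)\sum_\nu\sigma_\varphi(\nu)\,\varphi_\nu(\zeta_\nu,z).$$
This function is continuous, and it is linear in $\zeta$ and in $\sigma$ separately. Hence the correspondence
$$(\zeta,\sigma)\;\mapsto\;\operatorname*{arg\,min}_{\zeta'\in Z(n)}F(\zeta',\sigma;\pi(\zeta))\;\times\;\operatorname*{arg\,max}_{\sigma'\in\Sigma(n)}F(\zeta,\sigma';\pi(\zeta))$$
on the polytope $Z(n)\times\Sigma(n)$ has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point. For each history we fix one, call it $(\zeta(n),\sigma(n))$, and define
$$z(n)=\pi(\zeta(n)).$$
By (4) we have $z(n)\in Z(n)$, so this is a weighting rule.

It remains to update the capitals. Call stage $n$ *regular* if $a(n+1)\in Z(n)$. At any other stage some agent introduces a new action, so there are at most $\sum_\nu|A_\nu|\le d$ other stages. At a regular stage, the capital of each active test is multiplied by
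$$1+\frac12\sum_\nu\sigma_\varphi(n)(\nu)\Big[\varphi_\nu(\zeta_\nu(n),z(n))-\varphi_\nu(a_\nu(n+1),z(n))\Big].\tag{5}$$
In all other cases the capital is unchanged. The factor (5) is at least $\frac12$, so capitals stay positive.

To measure how a test judges the belief and the reply to it, write
$$u_\varphi(n)=\max_\nu\varphi_\nu(\zeta_\nu(n),z(n)),\qquad v_\varphi(n)=\max_\nu\varphi_\nu(a_\nu(n+1),z(n)).$$

**Lemma 3** *For every sequence $a(1),a(2),\dots$, every $\varphi\in T_j$ and every $N$,*
$$\prod_{\substack{j\le n\le N\\ n\text{ regular}}}\Big(1+\frac{u_\varphi(n)-v_\varphi(n)}2\Big)\le\frac1{w_\varphi(1)}.$$

*Proof* At a regular stage the total capital changes by
$$\tfrac12\big[F(\zeta(n),\sigma(n);z(n))-F(a(n+1),\sigma(n);z(n))\big].$$
This is at most 0, because $\zeta(n)$ is a minimizer over $Z(n)$ and $a(n+1)\in Z(n)$. Thus no capital ever exceeds 1.

Next, $\sigma(n)$ is a maximizer and all capitals are positive. So each active test satisfies
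$$\sum_\nu\sigma_\varphi(n)(\nu)\,\varphi_\nu(\zeta_\nu(n),z(n))=u_\varphi(n).$$
The factor (5) is therefore at least $1+\frac12(u_\varphi(n)-v_\varphi(n))>0$. Multiplying over the stages proves the lemma. □

*Proof of Theorem 1* Use the families $T_j$ of Lemma 2 and the threshold $\tau=\frac1{2m}$. Give each test in $T_j$ the initial capital $2^{-j-(4j+3)d}$, so that the total is at most 1. These choices depend only on the format.

Fix an irreducible game, a process and $\varepsilon\in(0,1]$. Put $j=\lceil\log_2(8H/\varepsilon)\rceil$. Then $H\le2^j$ and $4\cdot2^{-j}\le\varepsilon/2$. Let $\varphi\in T_j$ be the test that Lemma 2 provides for this game.

Best replies have loss 0, so $v_\varphi(n)=0$ for all $n$. We apply Lemma 3 together with the inequality $\log_2(1+u/2)\ge u/2$ for $u\in[0,1]$. At most $j+d$ stages are missing from the product, and $u_\varphi(n)\le1$ at each of them. Since $j\ge3$ and $d\ge2$, we obtain
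$$\sum_{n=1}^\infty u_\varphi(n)\le2\big(j+(4j+3)d\big)+j+d\le12\,jd.\tag{6}$$

Suppose that $z(n)$ is not an $\varepsilon$-equilibrium. By (1), some agent $\nu$ has $\ell_\nu(z_\nu(n),z(n))>\varepsilon$. Let $B$ be the set of her actions with loss at least $\varepsilon/2$. Losses are at most $2H$, so $z_\nu(n)$ gives $B$ probability more than $\varepsilon/(4H)$. By (4), $\zeta_\nu(n)$ gives $B$ probability more than $\varepsilon/(8H)$, and also more than $\tau$. As $\varphi_\nu(\cdot,z(n))=1$ on $B$,
$$u_\varphi(n)>\max\Big\{\tau,\frac{\varepsilon}{8H}\Big\}.\tag{7}$$

By (6) and (7) there are at most $12jd\min\{2m,8H/\varepsilon\}$ such stages. Since $j\le\log_2(16H/\varepsilon)$, this gives the stated bound.

Finally, the rewards are continuous on the compact set $Z$. Every accumulation point of the beliefs is therefore an $\varepsilon$-equilibrium for all $\varepsilon>0$, and hence an equilibrium. □

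*Proof of Theorem 2* Take $\tau=0$, so that $z(n)=\zeta(n)$. Keep the tests used above, with half their capitals. For each $j$, $\nu$ and $c\in A_\nu$, add to $T_j$ the test that equals $2^{-j}$ at $(\nu,c)$ and 0 elsewhere. Give the new tests positive capitals with total $\frac12$.

The sum in (6) is still finite, and (7) still holds. So $z(n)$ approaches the set of stationary equilibria.

Fix $\nu$ and $c$, and put $\xi(n)=z_\nu(n)(c)-a_\nu(n+1)(c)$. For the corresponding new test $\varphi\in T_j$ we have $u_\varphi(n)-v_\varphi(n)=2^{-j}\xi(n)$. Lemma 3 and the inequality $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$ give
$$\sum_{n=1}^N\xi(n)\le2^{j+1}\ln\frac1{w_\varphi(1)}+2^{-j-1}N+j+d.$$
Since $j$ is arbitrary, $\limsup_N\frac1N\sum_{n\le N}\xi(n)\le0$. This holds for every $c\in A_\nu$, and these averages sum to 0 over $c$. So each of them tends to 0.

The ordinary frequencies thus differ by a vanishing amount from the averages of the beliefs. The latter approach the convex hull of the set of stationary equilibria. □

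The corollary follows from a standard reduction, which we also need in the next section.

**Lemma 4** *Let $\Gamma$ be any stochastic game, and let $\Gamma^\beta$ have the same payoffs and the transition probabilities $\beta p_s(t|a)+(1-\beta)/|S|$. Then $\Gamma^\beta$ is irreducible, with hitting time at most $|S|/(1-\beta)$. Its pure stationary best replies are the pure stationary $\beta$-discounted best replies of $\Gamma$. Its stationary $\varepsilon$-equilibria are $\beta$-discounted $|S|\varepsilon$-equilibria of $\Gamma$.*

*Proof* In every period each state is entered with probability at least $(1-\beta)/|S|$, which gives the first claim.

If $P$ is the transition matrix of $z$ in $\Gamma$, then the invariant distribution of $z$ in $\Gamma^\beta$ is
$$\frac{1-\beta}{|S|}\,(1,\dots,1)\sum_{l\ge0}\beta^lP^l .$$
So the reward of $z$ in $\Gamma^\beta$ is the mean, over the initial states, of its discounted rewards in $\Gamma$. A discounted decision problem has a stationary strategy that is optimal for all initial states at once. Hence a player's maximal gain in $\Gamma^\beta$ is the mean of her maximal discounted gains, which are nonnegative. The other two claims follow. □

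*Proof of the corollary* Apply Theorem 1 to $\Gamma^\beta$, with $\varepsilon/|S|$ in place of $\varepsilon$. □

## 4 The example

For Theorem 3 we construct two games that have no common approximate equilibrium, although they admit the same best replies unless the belief falls in a short hidden interval. We use payoffs in $[-1,1]$ and rescale them at the end.

Let $0<\eta\le\frac1{100}$, $\lambda=\eta^2$, $\beta=1-\lambda$ and $\theta\in[\frac13,\frac23]$. In the game $\Gamma_\theta$ both players have actions 0 and 1 in each state. Payoffs depend only on the state. In states 1, 2 and 3, only the action of the indicated player has any effect.

| State | Payoffs | Player | Action 0 leads to | Action 1 leads to |
|---|---|---|---|---|
| 1 | $(0,1)$ | 1 | state 1 | state 4 with probability $\eta$, otherwise state 2 |
| 2 | $(0,0)$ | 1 | state 1 | state 5 or state 3, each with probability $\frac12$ |
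| 3 | $(0,0)$ | 2 | state 6 | state 7 or state 1, each with probability $\frac12$ |

States 4, 5, 6 and 7 are absorbing, with payoffs $(-1,0)$, $(0,-1)$, $(-\theta/2,0)$ and $(1-\theta,0)$, respectively.

Let $x_1$, $x_2$ and $y$ be the probabilities with which the indicated player uses action 1 in states 1, 2 and 3. The $\beta$-discounted rewards $V_s$ of player 1 and $W_s$ of player 2 satisfy
$$\begin{aligned}
V_1&=\beta\big[(1-x_1)V_1+x_1((1-\eta)V_2-\eta)\big], & W_1&=\lambda+\beta\big[(1-x_1)W_1+x_1(1-\eta)W_2\big],\\
V_2&=\beta\big[(1-x_2)V_1+\tfrac12x_2V_3\big], & W_2&=\beta\big[(1-x_2)W_1+\tfrac12x_2(W_3-1)\big],\\
V_3&=\tfrac12\beta\,(y-\theta+yV_1), & W_3&=\tfrac12\beta\,yW_1 .
\end{aligned}$$

Put $\kappa=\frac12\beta^2(1-\eta)$, so that $\kappa>0.49$, and let
$$e=\beta\eta x_1,\qquad q=\kappa x_1x_2,\qquad M=\lambda+e+q .$$
Solving the equations gives
$$V_1=\frac{-e+\frac12\beta q(y-\theta)}D,\qquad W_1=\frac{\lambda-q}D,\tag{8}$$
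where
$$\begin{aligned}
D&=1-\beta(1-x_1)-\beta^2(1-\eta)x_1\big(1-x_2+\tfrac14\beta x_2y\big)\\
&=\lambda+\beta x_1(\lambda+\beta\eta)+q\big(2-\tfrac12\beta y\big).
\end{aligned}$$
The first expression shows that $D\le1$. Since $\eta\le\lambda+\beta\eta\le2\eta$, the second shows that $M\le D\le2M$.

**Lemma 5** *The following are $\beta$-discounted best replies in $\Gamma_\theta$. For player 1: $(x_1,x_2)=(0,0)$ if $y\le\theta$, and $(x_1,x_2)=(1,1)$ if $y\ge\theta+5\eta$. For player 2: $y=1$ if $\kappa x_1x_2<\lambda$, and $y=0$ otherwise.*

*Proof* It suffices to check deviations for one period.

Let $y\le\theta$ and $(x_1,x_2)=(0,0)$. Then $V_1=V_2=0$ and $V_3\le0$. A deviation yields $-\beta\eta$ in state 1 and $\frac12\beta V_3$ in state 2, and neither is positive.

Let $y\ge\theta+5\eta$ and $(x_1,x_2)=(1,1)$. Then $V_1>0$ by (8), and the equation for $V_1$ gives $V_2>V_1$. A deviation in either state yields only $\beta V_1$.

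Player 2 compares 0 with $\frac12\beta W_1$ in state 3. By (8), $W_1$ has the sign of $\lambda-\kappa x_1x_2$, whatever $y$ is. □

**Lemma 6** *Every stationary $\beta$-discounted $\frac1{100}$-equilibrium of $\Gamma_\theta$ has $x_1<x_2$.*

*Proof* Suppose that such a profile has $x_1\ge x_2$. By using action 0, player 1 can get 0 from state 1 and player 2 can get 0 from state 3. So $V_1\ge-0.01$ and $W_3\ge-0.01$.

First assume $e\ge q$. By (8),
$$V_1\le-\frac e{2D}\le-\frac e{4M}\le0 .$$
Hence $q\le e\le0.04M$. It follows that $\lambda-q=M-e-2q\ge0.88M$, and so $W_1\ge0.44$.

Raising $y$ does not raise $D$. So by switching to $y=1$, player 2 gains at least $\frac12\beta(1-y)W_1\ge0.2(1-y)$ from state 3. Therefore $y\ge0.95$ and $y-\theta\ge0.28$. But then, by (8) and $D\le1$, the strategy $(1,1)$ gives player 1 at least $-0.01+0.24\cdot0.28>0.05$ from state 1. Since $V_1\le0$, this is a contradiction.

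Now assume $e<q$. Because $x_1\ge x_2$,
$$q^2>e^2=\beta^2\lambda x_1^2\ge\beta^2\lambda x_1x_2\ge2\lambda q .$$
Thus $q>2\lambda$, and $D\le2M<5q$. By (8), $W_1<-0.1$, so $W_3\ge-0.01$ implies $\beta y\le0.2$. Then $\beta(\theta-y)>0.13$, and (8) gives
$$V_1<-\frac{0.13\,q}{2D}<-0.013,$$
which is again a contradiction. □

*Proof of Theorem 3* Suppose that one sequence $a(1),\dots,a(n+1)$ starts a process in each of two games that have no common stationary $\varepsilon$-equilibrium. The first $n+1$ beliefs are the same in both. In one of the games, at least $(n+1)/2$ of them are therefore not $\varepsilon$-equilibria. We use this observation twice.

*Dependence on $H$.* We show that $\frac14\log_2H-5$ such beliefs can be forced. We may assume $H>2^{20}$, and we take $\eta=\sqrt{7/H}$.

Let $\Gamma'_\theta$ be $\Gamma_\theta$ with the names of states 1 and 2 exchanged. In both games replace every payoff $r$ by $(r+1)/2$, and apply Lemma 4. This gives two irreducible games with hitting time at most $7/\lambda=H$. Their stationary $\varepsilon$-equilibria are discounted $14\varepsilon$-equilibria of $\Gamma_\theta$ and $\Gamma'_\theta$, respectively, and $14\varepsilon\le\frac1{100}$. By Lemma 6 these satisfy $x_1<x_2$ in the first game and $x_1>x_2$ in the second, so none is common to both.

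On the other hand, the replies in Lemma 5 are symmetric in states 1 and 2, so they are best replies in both games. Let player 2 always reply as in Lemma 5, which does not involve $\theta$. Let action 0 be used wherever the choice has no effect.

For player 1, start with $J_0=[\frac13,\frac23]$. If the belief at stage $l$ has the coordinate $y$, let $J_l$ be the longer of the intervals
$$J_{l-1}\cap[y,\infty)\qquad\text{and}\qquad J_{l-1}\cap(-\infty,y-5\eta].$$
Player 1 replies $(0,0)$ in the first case and $(1,1)$ in the second. The first $l$ replies are then best replies in both games for every $\theta\in J_l$.

The lengths satisfy $|J_l|+5\eta\ge\frac12(|J_{l-1}|+5\eta)$, and hence $|J_n|\ge\frac132^{-n}-5\eta$. Take the largest $n$ with $2^n<1/(15\eta)$. Then $J_n$ is not empty. For any $\theta\in J_n$, the observation above gives at least
$$\frac12\log_2\frac1{15\eta}=\frac14\log_2\frac H{1575}\ge\frac14\log_2H-5$$
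beliefs that are not $\varepsilon$-equilibria in one of the two games.

*Dependence on $\varepsilon$.* Now let all transitions be uniform on the seven states, so that the hitting time is 7. Payoffs are 0 except in state 1, where the actions $a,b\in\{0,1\}$ give the payoffs $a(b-\theta)$ and $b(\frac12-a)$. Again take $\theta\in[\frac13,\frac23]$ and rescale by $r\mapsto(r+1)/2$.

Let $x$ and $y$ be the players' probabilities of action 1 in state 1. In an $\varepsilon$-equilibrium, neither player can gain more than $14\varepsilon$ in the unscaled bimatrix game. If $y>\theta+56\varepsilon$, this forces $x>\frac34$, and player 2 can gain $y(x-\frac12)>\frac1{12}$. If $y<\theta-56\varepsilon$, it forces $x<\frac14$, and player 2 can gain $(1-y)(\frac12-x)>\frac1{12}$. Hence $|y-\theta|\le56\varepsilon$.

Action 0 is a best reply of player 1 if $y\le\theta$, and action 1 is one if $y\ge\theta$. The best replies of player 2 do not involve $\theta$. So the construction above, with 0 in place of $5\eta$, gives closed intervals with $|J_n|\ge\frac132^{-n}$.

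Take the largest $n$ with $2^n<1/(336\varepsilon)$. The end points of $J_n$ are more than $112\varepsilon$ apart, so their games have no common stationary $\varepsilon$-equilibrium. In one of them, at least
$$\frac12\log_2\frac1{336\varepsilon}\ge\frac12\log_2\frac1\varepsilon-5$$
beliefs are not $\varepsilon$-equilibria.

The larger of the two bounds is at least $\frac23$ of the first plus $\frac13$ of the second, which equals $\frac16\log_2(H/\varepsilon)-5$. □

## 5 Concluding remarks

*Inexact replies.* Theorem 1 tolerates errors. Suppose that at all but $b$ stages the players use pure stationary $\varepsilon/(16H^2)$-best replies. By (1) and $\mu(s)\ge1/H$, such replies have losses below $2^{-j}$, so that $v_\varphi(n)=0$. At each remaining stage the factor in Lemma 3 is at least $\frac12$, which adds at most 3 to (6). The bound of Theorem 1 thus grows by at most $6mb$. In particular, the beliefs approach the set of stationary equilibria whenever the errors tend to 0.

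*Actual play.* In an irreducible game with observed actions, the process can be carried out along a single play. The players keep using $a(n)$ until they have acted in every state, which takes $O(|S|H)$ periods in expectation. Each of them can then compute $z(n)$ from the public history, without knowing the payoffs of the others.

*Dependence on the size.* For $m\times m$ bimatrix games and fixed $\varepsilon$, Theorem 1 gives the bound $O(m^2)$, which is linear in $d$. For small $\varepsilon$ the exponent cannot be lowered. Göös and Rubinstein (2018, Theorem 1) proved that, for some $\varepsilon>0$, two players who each know only their own payoffs must exchange $m^{2-o(1)}$ bits to find an $\varepsilon$-equilibrium. A rule with bound $K$ gives a protocol with $O(K\log m)$ bits: for $K+1$ stages, each player sends a best reply and says whether she can gain more than $\varepsilon$.

*Known transitions.* The dependence on $H$ in Sect. 4 comes from not knowing the transitions. If they are known, one can compute the vector $\chi(z)$ of long-run frequencies of states and action profiles, and $\gamma^i(z)=\langle r^i,\chi(z)\rangle$. Let $z(n)$ be a stationary equilibrium for the payoffs
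$$\hat r^i(n)=\sum_{l<n}\big[\chi(a^i(l+1),z^{-i}(l))-\chi(z(l))\big].$$
Each new term has squared Euclidean norm at most 2 and a nonpositive inner product with $\hat r^i(n)$. As in the perceptron argument of Novikoff (1962), it follows that $\|\hat r^i(n+1)\|^2\le2n$. The maximal gains of player $i$ over the first $n$ stages thus sum to $\langle r^i,\hat r^i(n+1)\rangle\le\sqrt{2dn}$, whatever $H$ is.

*Limitations.* Our rule solves a large fixed point problem at every stage. Polynomial work per stage would give a polynomial-time algorithm for approximate equilibria of bimatrix games, a PPAD-complete problem (Chen et al. 2009). Irreducibility cannot simply be dropped from Theorem 1, since stationary $\varepsilon$-equilibria may then fail to exist (Gillette 1957). Our theorems say nothing about the process with equal weights. Finally, we prove convergence to the set of equilibria, not to one of its points. This is also all that holds in general for ordinary fictitious play in zero-sum matrix games (Moon 2026).

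We do not know whether the bound of Theorem 1 can be combined with convergence to a single equilibrium, or whether in zero-sum games a polynomial bound can be achieved by a rule that is also efficient to compute.
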